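# Optimal AllReduce with and without Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal time of AllReduce in the one-port α–β model, to leading order, for every buffer size and every pattern of GPU arrivals. Let $L=\alpha\log_2 n$ be the latency of reaching $n$ GPUs, and let $S$ be the time to transmit one buffer. If GPU $i$ arrives $w_i$ time units before the last GPU, the optimal time after the last arrival is
$$(1+o(1))\Big(L+S+\frac1n\sum_{i}\max\{S-L-w_i,\,0\}\Big).$$
The algorithm is online, and the lower bound allows arbitrary coding. Without stragglers the formula gives $S+\max\{L,S\}$, which is below the classical $L+2S$. With one very late straggler, and for Broadcast, it gives $L+S$, whereas optimal pipelining takes about $(\sqrt L+\sqrt S)^2$. In that case we also show that the optimal overhead above $S$ is $\Theta(L+\sqrt{\alpha S})$, removing a factor $\sqrt{\log n}$ from the cost of pipelining. No algorithm that works in synchronous rounds can attain these bounds.

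```
time after last arrival   0              L              2L             3L
rounds, all GPUs          |--- reduce ---|-- exchange --|--- gather ---|
StaggAR, most GPUs        |--- upload ---|-- download --|
StaggAR, a rotating few   |---------- exchange ---------|
```
*Figure 1: AllReduce when $S=L$. Exchanges use short messages, and the other phases use long ones.*

## 1 Introduction

AllReduce gives each of $n$ GPUs the sum of all their buffers. Algorithms for it are compared in the α–β model, where a message of $b$ symbols costs $\alpha+b\beta$. Two lower bounds guide their design. Information needs time $L$ to reach every GPU, and the average GPU must send almost two buffers, which takes time $2S$ [1, 2]. Known algorithms approach the sum $L+2S$.

Devraj, Ding, Vijaya Kumar, Kleinberg and Singh [3] showed that a straggler changes this picture. Their algorithm, StragglAR, reduces the other buffers while the straggler is late. It then finishes with a bandwidth term close to $S$, using about $n$ rounds. Their work raises a basic question: given $\alpha$, $\beta$, the buffer size and the arrival times, how fast can AllReduce be? To our knowledge, the leading constant was unknown even when all GPUs arrive together.

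**Key insight.** In a round-based algorithm, the whole cluster pays for every startup. This can be avoided. A small, rotating set of GPUs can carry the long chain of short messages that causes the latency, while all the others keep sending long messages (Fig. 1). Those GPUs use the time $L$ just as they would use a straggler's delay, so latency gives each of them an extra head start.

**Proposal.** We turn this observation into an algorithm, StaggAR, and prove three results.

- The optimal time is given by the formula in the abstract, for all arrival patterns (Theorem 1).
- For a single sufficiently late straggler, and for Broadcast, the optimal time is $S+\Theta(L+\sqrt{\alpha S})$ (Theorem 2).
- Round-based algorithms lose a factor of $3/2$ when $S=L$, on every arrival pattern. With a single straggler they can lose a factor of $5/3$ (Theorem 3 and §4).

## 2 Background and Related Work

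Ring and Recursive Halving/Doubling have bandwidth term $2\frac{n-1}{n}S$ [2, 4]. Hybrid algorithms stop halving early, exchange the short pieces, and then double [5]. They take time $(1+o(1))(L+2S)$.

In Broadcast, one GPU sends its buffer to all the others. Broadcasting $q$ equal packets takes exactly $q-1+\lceil\log_2 n\rceil$ rounds [6, 7, 8, 9]. With the best $q$, the time is about $L+S+2\sqrt{LS}$. The cost of StragglAR equals that of this pipeline with $q=n-1$.

**Related work.** Beauquier, Delmas and Pérennes [10] study the tradeoff between rounds and transmission cost for round-based Broadcast. Our Theorem 3 is a simple bound of that kind, included for comparison. Lowery and Langou [11] try unequal segments in pipelined reductions and report marginal gains. Schedules without rounds have also been studied for gossiping in the linear cost model [12].

Reducing data while waiting for late processes appears in [13] and [3]. Chen et al. [14] treat stragglers with reduced bandwidth. Zhou and Sun [15] and Yang [16] study AllReduce throughput on general networks, in models where a startup does not occupy a port.

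We borrow several tools: halving before a short-message exchange [5], cycling through hypercube dimensions [6, 17], and adding a straggler's data to a pre-reduced buffer [3]. Cuts in time-expanded networks are standard (see [18]). Our entropy argument tracks total correlation, which is used in converse proofs for secret-key agreement [19] and secure summation [20].

## 3 StaggAR: An AllReduce Algorithm without Rounds

**α–β cost model.** There are $n\ge3$ fully connected GPUs, each with one input port and one output port. GPU $i$ holds $X_i\in G^s$, where $G$ is a nontrivial finite abelian group. Every GPU must output $Z=\sum_iX_i$.

A message of $b$ symbols that starts at time $t$ occupies the sender's output port and the receiver's input port during $[t,t+\alpha+b\beta)$. Its content may be any function of the sender's input and of the messages the sender has completely received by time $t$. The times, endpoints and lengths of messages do not depend on the data. Computation is free, and $0<\beta\le\alpha$. Our algorithms only add and copy, so they work for any associative and commutative reduction.

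Logarithms are binary, $x^+=\max\{x,0\}$, and all implied constants are absolute. We write
$$S=s\beta,\qquad L=\alpha\log n,\qquad \Lambda=L+S.$$

**Arrivals.** GPU $i$ can send and receive from time $-w_i\le0$. The straggler $\sigma$ has $w_\sigma=0$. Let $T^*$ be the infimum of the finishing times of all algorithms, including those that know the arrivals in advance. An algorithm is *online* if its actions depend only on the arrivals so far.

**Rounds.** An algorithm is *round-based* if its messages can be grouped into rounds as follows. The messages of a round start together, and only after all messages of the previous round have ended. Message sizes may vary freely.

### 3.1 Algorithm Design

Set
$$K=\Big\lfloor\min\big\{(\Lambda/\alpha)^{1/3},\,(\alpha/\beta)^{1/2},\,n^{1/4}\big\}\Big\rfloor,\qquad \Delta=\frac{\Lambda}{K},\qquad \delta=\frac{\Delta}{K},$$
$$q=\lceil S/\Delta\rceil,\qquad p=\lceil L/\Delta\rceil,\qquad k=\lceil\log(K\log n)\rceil .$$
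Note that $p+q\le K+1$. If $K$ is below a suitable absolute constant, we run Recursive Halving/Doubling from time $0$. Assume from now on that $K$, and hence $n$, is large.

Cut the buffer into $q$ **chunks**, each chunk into $K$ **shards**, and each shard, by repeated halving, into $2^k$ **pieces**. Every cut is as even as possible.

**Teams.** Group the GPUs, in order of arrival, into $m=\lfloor n/K\rfloor$ teams. The first $n\bmod K$ teams have $K+1$ members, and the rest have $K$. The first $K$ members of a team are its *holders*. Holder $a$ keeps an accumulator, initially zero, for shard $a$ of each chunk. The $a$-th holders of all teams form *lane* $a$.

**Long messages.** A team $A$ has two operations. Each uses a helper team, which may be $A$ itself.

- **Upload** chunk $c$. For each $a$, every member of $A$ sends shard $a$ of its input chunk $c$ to the helper's holder $a$, which adds it to its accumulator.
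- **Download** chunk $c$. For each $a$, the helper's holder $a$ sends the fully reduced shard $a$ of chunk $c$ to every member of $A$.

Either operation takes $K+1$ steps. In step $r$, member $i$ is paired with holder $i+r \bmod (K+1)$ if both exist. An upload uses only $A$'s output ports and the helper's input ports. A download uses only $A$'s input ports and the helper's output ports.

**Crews.** Let $D$ be the largest integer with $K2^{k+D}\le m$. Since $K\le n^{1/4}$ and $n$ is large, $1\le D\le\log n$. Choose $K2^{k+D}$ *core* teams and label them by
$$(x,y,z)\in\{0,1\}^k\times\{0,1\}^D\times\{3,\dots,K+2\}.$$
More than half of all teams are in the core, so each other team can be given its own core partner. The core teams with third label $z$ form **crew** $z$.

**Short messages.** The following operations run in all lanes in parallel.

- **Collect** chunk $c$ at crew $z$. First, each non-core team adds its accumulator for $c$ to its partner's. Next, $k$ steps of recursive halving along the bits of $x$ leave team $(x,y,z')$ with piece $x$, summed over all first labels. Last, the teams $(x,y,z')$ with $z'\ne z$ send their pieces in turn to $(x,y,z)$, which adds them.
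- **Exchange.** Exchange steps are numbered consecutively over the whole execution. In step $\nu$, teams of the working crew whose labels differ only in bit $\nu\bmod D$ of $y$ swap and add their pieces. A chunk takes part in exactly the first $D$ steps after it is collected. The pieces of all participating chunks travel in one message.
- **Distribute** chunk $c$ from crew $z$. Run the messages of Collect backwards, copying instead of adding.

Time is divided into slots of length $\Delta'=\Delta+C\delta$, where $C$ is a large absolute constant. Operations on chunks outside $\{1,\dots,q\}$ are skipped.

> **Algorithm 1: StaggAR**
>
> *Before time $0$.* Once all its members have arrived, a team uploads chunks $1,2,\dots$ with itself as helper. It starts one upload every $\Delta'$ time units, and starts none at or after time $0$.
>
> *Slot $t=1,2,\dots$* occupies $[t\Delta',(t+1)\Delta')$ and has two phases.
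>
> *Long phase*, all at the same time:
> 1. Crew $t$, if it exists, is **on duty** and performs $\lceil D/p\rceil$ exchange steps.
> 2. Every off-duty team with input left uploads its next chunk.
> 3. If $t\ge p+3$, create one **ticket** for each team that is neither on duty nor uploading. Deal the tickets cyclically among all $m$ teams, continuing where the previous slot stopped. A team that gets a ticket downloads its next chunk, unless it is on duty or already has all chunks.
>
> *Short phase*, one after another:
>
> 4. Distribute chunk $t-p-1$ from crew $t$.
> 5. Each team $(x,y,t)$ hands its pieces of the collected but undistributed chunks to $(x,y,t+1)$, in one message per lane.
> 6. Collect chunk $t-1$ at crew $t+1$.

Helpers are chosen in Lemma 2. Each team is on duty at most once, so duty delays its own work by at most one slot.

### 3.2 Streaming from a Single Straggler

For very large buffers, the quantity of interest is the overhead above $S$. To make it small, each GPU should pay $O(1)$ startups per chunk. Each chunk should also reach everyone within $O(1)$ chunk times, plus $O(L)$. A second schedule achieves both.

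The straggler streams its chunks to one team of constant size. Each member of that team *seeds* its part of a chunk to one member of every other team. The seeding messages shrink geometrically and then grow geometrically, so their transmission times sum to $O(1)$ chunk times. Each team then shares the parts among its members.

While team $u$ seeds team $v$, the input ports of $u$ and the output ports of $v$ would be idle. We use them to send older data from $v$ back to $u$, so seeding wastes no bandwidth. Appendix C gives the full schedule.

### 3.3 Communication Complexity

Define
$$\Phi=L+S+\frac1n\sum_{i}(S-L-w_i)^+,\qquad \varepsilon=(\alpha/\Lambda)^{1/3}+(\beta/\alpha)^{1/2}+n^{-1/4}.$$
Since $\Lambda\ge\alpha\log n$, we have $\varepsilon\to0$ as $n\to\infty$ and $\beta/\alpha\to0$, uniformly in the buffer size and the arrivals. The second limit is the usual assumption that buffers are finely divisible. All $o(1)$ terms in this paper refer to these limits.

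**Theorem 1.** *For every arrival pattern,*
$$\Phi-\alpha\log\frac{4\Lambda}{\alpha}-\frac{3S}{n}\;\le\;T^*\;\le\;\Phi+O(\varepsilon\Lambda).$$
*The online algorithm StaggAR attains the upper bound. In particular, $T^*=(1\pm O(\varepsilon))\Phi$.*

Appendices A and B give the proof. Intuitively, almost no GPU hears from the straggler much before time $L$. After that time, almost every GPU must still receive a full buffer. GPU $i$ must also send whatever part of its input did not fit into the preceding $L+w_i$ time units. An entropy argument shows that these two volumes add, and StaggAR keeps almost all ports busy with them.

**Theorem 2.** *Let $w=\min_{i\ne\sigma}w_i$ be the straggler delay. Then*
$$S+\max\{L,\sqrt{\alpha S}\}\;\le\;T^*\;\le\;S+(S-w)^++O\big(L+\sqrt{\alpha S}\big),$$
*and an online algorithm attains the upper bound. In particular, $T^*=S+\Theta(L+\sqrt{\alpha S})$ whenever $w\ge S$.*

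**Theorem 3.** *For every arrival pattern, every round-based algorithm finishes no earlier than*
$$S+\min_{r\in\{1,2,\dots\}}\Big(r(L-\alpha)+\frac Sr\Big).$$

Appendices C and D prove these two theorems. Their lower bounds set every input except $X_\sigma$ to zero, so they also hold for Broadcast.

**Corollary 1.** *The optimal Broadcast time is $(1+O(\varepsilon))(L+S)$, and it exceeds $S$ by $\Theta(L+\sqrt{\alpha S})$.*

*Proof.* The lower bounds are those of Theorem 2. For the upper bounds, apply Theorems 1 and 2 with $X_i=0$ and $w_i=S$ for all $i\ne\sigma$. Then $\Phi\le L+S+S/n$. Messages that start before time $0$ are constants and can be omitted. ∎

## 4 Scaling Characteristics

| Setting | Classical schedules | Optimal time |
|---|---|---|
| No straggler | $L+2S$ | $S+\max\{L,S\}$ |
| One straggler with $w\ge S$, or Broadcast | $\min\{L+2S,\ L+S+2\sqrt{LS}\}$ | $L+S$ |
| Overhead above $S$ in the previous row | $\Theta(L+\sqrt{\alpha S\log n})$ | $\Theta(L+\sqrt{\alpha S})$ |

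*Table 1: Time after the last arrival. The first two rows show leading terms.*

**The value of a straggler.** If $S\le L$, then $\Phi=L+S$ for every arrival pattern. AllReduce is then as fast as Broadcast, and early arrivals bring no leading-order gain. If $S>L$, a head start of $S-L$ already gives the full gain.

**The cost of rounds.** When $S=L$, the optimum is $(2+o(1))L$ for every arrival pattern, while round-based algorithms need at least $3L-2\alpha$. When $S=2L$ and $w\ge S$, the optimum is $(3+o(1))L$, while they need at least $5L-3\alpha$.

The round-based overhead above $S$ is always at least $2\sqrt{(L-\alpha)S}$. For $w\ge S\ge\alpha\log^2n$, this exceeds the optimal overhead by a factor $\Omega(\sqrt{\log n})$.

**Limitations.** These results are asymptotic. When $S$ and $L$ are comparable, our error bound decays only as $(\log n)^{-1/3}$. We have not optimized constants or run experiments, and we claim no speedup on current servers. The model charges each startup to the ports, and it does not charge for announcing arrivals. For general arrival patterns, the order of the second term of $T^*$ remains open.

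## 5 Conclusion

One formula gives the leading-order time of AllReduce in the α–β model for all buffer sizes and arrival patterns. Attaining it requires GPUs to work at different time scales. The temporal asymmetry proposed in [3] is therefore worth creating deliberately, even when no GPU is late.

## References

[1] E. Chan, M. Heimlich, A. Purkayastha, R. van de Geijn. Collective communication: theory, practice, and experience. *Concurrency and Computation: Practice and Experience*, 2007.

[2] P. Patarasuk, X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. *J. Parallel Distrib. Comput.*, 2009.

[3] A. Devraj, E. Ding, A. Vijaya Kumar, R. Kleinberg, R. Singh. Efficient AllReduce with stragglers. arXiv:2505.23523.

[4] R. Thakur, R. Rabenseifner, W. Gropp. Optimization of collective communication operations in MPICH. *Int. J. High Perform. Comput. Appl.*, 2005.

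[5] R. van de Geijn. On global combine operations. *J. Parallel Distrib. Comput.*, 1994.

[6] S. L. Johnsson, C.-T. Ho. Optimum broadcasting and personalized communication in hypercubes. *IEEE Trans. Computers*, 1989.

[7] A. Bar-Noy, S. Kipnis, B. Schieber. Optimal multiple message broadcasting in telephone-like communication systems. *Discrete Appl. Math.*, 2000.

[8] J. L. Träff, A. Ripke. Optimal broadcast for fully connected processor-node networks. *J. Parallel Distrib. Comput.*, 2008.

[9] J. L. Träff. Optimal broadcast schedules in logarithmic time with applications to broadcast, all-broadcast, reduction and all-reduction. arXiv:2407.18004.

[10] B. Beauquier, O. Delmas, S. Pérennes. Tight bounds for broadcasting in the linear cost model. *J. Interconnection Networks*, 2001.

[11] B. R. Lowery, J. Langou. A greedy algorithm for optimally pipelining a reduction. arXiv:1310.4645.

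[12] G. Fertin, J. G. Peters, L. Raabe, C. Xu. Odd gossiping. *Discrete Appl. Math.*, 2017.

[13] J. Proficz. Improving all-reduce collective operations for imbalanced process arrival patterns. *J. Supercomputing*, 2018.

[14] P. Chen et al. Don't let a few network failures slow the entire AllReduce. arXiv:2606.01680.

[15] Y. Zhou, H. Sun. On the computation rate of All-Reduce. arXiv:2602.22482.

[16] R. Yang. A theory of collective communications. arXiv:2612.45381.

[17] Y. Han, R. Finkel. An optimal scheme for disseminating information. *ICPP*, 1988.

[18] G. Emdin, R. Guerraoui, A. Paramonov. On the completion time of broadcast. arXiv:2611.37489.

[19] I. Csiszár, P. Narayan. Secrecy capacities for multiterminal channel models. *IEEE Trans. Inf. Theory*, 2008.

[20] H. Sun. The capacity of interactive secure summation. arXiv:2610.29954.

# Appendix

## A Proof of Communication Complexity

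If $K$ is below the constant of §3.1, then $\varepsilon=\Omega(1)$, and the $O(\Lambda)$ time of Recursive Halving/Doubling suffices. So assume that $K$ is large. The parameters satisfy
$$K\alpha\le\delta,\qquad K\beta\le\alpha/K,\qquad 2^k\ge K\log n,\qquad k\alpha=O(\delta).\tag{1}$$
The first three relations follow from the definitions. For the last, both $K$ and $\log n$ are at most $\Lambda/\alpha$, so $k=O(\log(2\Lambda/\alpha))$, while $\delta/\alpha\ge(\Lambda/\alpha)^{1/3}$.

**Lemma 1.** *The long phase takes time at most $\Delta+5\delta$, and the short phase takes time $O(\delta)$. Hence both fit in a slot if $C$ is large enough.*

*Proof.* After $j$ halvings, a part of a shard has at most $\lceil s/(qK2^j)\rceil$ symbols. Transmitting them takes time at most $\beta+\delta/2^j$, in addition to the startup. An upload or download therefore takes at most $(K+1)(2\alpha+\delta)\le\Delta+5\delta$.

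An exchange message carries at most $q\le K$ pieces. By (1), its duration is at most
$$\alpha+K\beta+K\delta/2^k\le(1+1/K)\alpha+\delta/\log n.$$
The number $r=\lceil D/p\rceil$ of exchange steps in a slot satisfies $r\le\log n$ and $r\alpha\le L/p+\alpha\le\Delta+\alpha$. These steps take at most $(1+1/K)(\Delta+\alpha)+\delta\le\Delta+4\delta$.

Collect and Distribute each take at most
$$(2\alpha+\delta)+\sum_{j=1}^k\big(2\alpha+\delta/2^j\big)+K\big(2\alpha+\delta/2^k\big)=O(\delta).$$
The handover is one message of at most $q$ pieces, so it also takes $O(\delta)$. ∎

**Lemma 2.** *Helpers can be chosen so that no port is used twice at once. Every download delivers a chunk of $Z$.*

*Proof.* Fix a slot. Let $F$ be the set of off-duty teams, and let $U,V\subseteq F$ be the uploading and downloading teams. The ticket rule gives $|U|+|V|\le|F|$. Assign distinct helpers in $F\setminus V$ to the teams of $U$, and distinct helpers in $F\setminus U$ to the teams of $V$. Then the input ports of each team serve at most one operation, and so do its output ports. The crew on duty uses only its own ports.

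Each team is on duty at most once. So every team has uploaded chunk $c$ by the end of the long phase of slot $c+1$. At that point the accumulators for $c$ in each lane sum to the corresponding shard of $Z$. After Collect, the values held by the teams $(x,y,c+2)$ sum over $y$ to piece $x$ of that shard.

Slots $c+2,\dots,c+p+1$ contain at least $D$ exchange steps. Their crews exist because $q+p+1\le K+2$. Any $D$ consecutive steps use each bit of $y$ exactly once, and handovers preserve $(x,y)$. The pieces are therefore fully reduced when they are distributed in slot $c+p+1$. From slot $c+p+2$ on, every team can help with a download of chunk $c$.

A team gets at most one ticket per slot, starting in slot $p+3$. Its $c$-th download thus occurs in slot $c+p+2$ or later. ∎

**Lemma 3.** *Let $u_j$ be the number of uploads that team $j$ starts before time $0$, and let $\rho=\frac1m\sum_j(q-p-u_j)^+$. StaggAR finishes by time $\Delta'(p+q+\rho+6)$.*

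*Proof.* Uploads started before time $0$ end before slot 1. In slots $1,\dots,p+2$, team $j$ either finishes uploading or uploads more than $p$ chunks. It therefore uploads in at most $(q-p-u_j)^+$ later slots.

Each team is on duty at most once, so the $N$ slots after slot $p+2$ create at least $m(N-1-\rho)$ tickets. For $N=\lceil q+2+\rho\rceil$, every team gets at least $q+1$ tickets. It loses at most one to duty, so it downloads all $q$ chunks. Slot $p+2+N$ ends at time $\Delta'(p+3+N)$. ∎

**Proof of the upper bound in Theorem 1.** Put $f(x)=(S-L-x)^+$ and $\bar f=\frac1n\sum_if(w_i)$. Let $-W_j$ be the time at which the last member of team $j$ arrives.

Every member $i$ of team $j+1$ has $f(w_i)\ge f(W_j)$, so $K\sum_{j<m}f(W_j)\le n\bar f$. Using $n<K(m+1)$, $f\le S$ and $m\ge K$, we get
$$\frac1m\sum_jf(W_j)\le\bar f+\frac{2S}{m}\le\bar f+2\Delta.$$

Let $\theta=\Delta/\Delta'$, so that $1-\theta\le C/K$. A team with $u_j=q$ contributes nothing to $\rho$. Any other team has $u_j\ge W_j/\Delta'$, and hence
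$$\Delta(q-p-u_j)\le S-L-\theta W_j+\Delta\le f(W_j)+(1-\theta)S+\Delta\le f(W_j)+(C+1)\Delta.$$
It follows that $\Delta\rho\le\bar f+O(\Delta)$. Also, $\Delta(p+q)\le\Lambda+2\Delta$. By Lemma 3 and $\Phi\le2\Lambda$, the finishing time is at most
$$(1+C/K)\big(\Phi+O(\Delta)\big)=\Phi+O(\Lambda/K)=\Phi+O(\varepsilon\Lambda).$$
Teams are formed as GPUs arrive, and time $0$ is recognized by the $n$-th arrival. So the algorithm is online. ∎

## B Proof of the Lower Bound

Fix an algorithm that finishes at time $T$, and discard all messages that end later. Call a message *marked* if its sender is $\sigma$, or if its sender has completely received a marked message by its start. Unmarked messages do not depend on $X_\sigma$. For an integer $j\ge0$, let $A_j$ consist of $\sigma$ and all receivers of marked messages that start before time $j\alpha$.

**Lemma 4.** *We have $|A_j|\le2^j$ for all $j$, and $T\ge L+S$.*

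*Proof.* Clearly $A_0=\{\sigma\}$. Every message lasts at least $\alpha$. So a marked message that starts in $[j\alpha,(j+1)\alpha)$ has its sender in $A_j$, and each sender starts at most one such message. Hence $|A_{j+1}|\le2|A_j|$.

For $j=\lceil\log n\rceil-1$, some GPU lies outside $A_j$. Set all inputs except $X_\sigma$ to zero. That GPU must recover $X_\sigma$ from messages that start at time $j\alpha$ or later. Receiving them takes at least $\alpha+S$. ∎

Fix an integer $0\le j\le\log n$ and put $\tau=j\alpha$, so that $\tau\le T$. Give the $a$-th symbol of a message that starts at time $t$ the timestamp $t+\alpha+(a-1)\beta$. A symbol is *early* if its timestamp is below $\tau$, and *late* otherwise.

**Lemma 5.** *If GPU $i$ sends $e_i$ early symbols, then the number $N$ of late symbols satisfies*
$$N\ge(n-2^j-2)s+\sum_i(s-e_i)^+.$$

*Proof.* Let $X=(X_1,\dots,X_n)$ be uniform, write $X_{-i}$ for all inputs but the $i$-th, and measure entropy in base $|G|$. List the transmitted symbols $M_1,M_2,\dots$ by timestamp. Say that $M_r$ goes from $u_r$ to $v_r\ne u_r$, and let $\Pi_r=(M_1,\dots,M_r)$. Then $M_r$ is a function of $(X_{u_r},\Pi_{r-1})$. Write $E$ for the prefix of early symbols and $\Pi$ for the full list.

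*Step 1: total correlation.* Let $Y$ be either a constant or $Z$, and define
$$C_r(Y)=\sum_iH(X_i\mid\Pi_r,Y)-H(X\mid\Pi_r,Y)\ge0.$$
Given $(\Pi_{r-1},Y)$, each of $X_{u_r}$ and $X$ determines $M_r$. Their contributions to the change in $C_r$ cancel, which leaves
$$C_{r-1}(Y)-C_r(Y)=\sum_{i\ne u_r}I(X_i;M_r\mid\Pi_{r-1},Y)\ge0.$$
For constant $Y$ we have $C_0=0$, so the inputs are independent given any $\Pi_r$. For $Y=Z$ we have $C_0=ns-(n-1)s=s$, so
$$\sum_rI(X_{v_r};M_r\mid\Pi_{r-1},Z)\le s.\tag{2}$$

*Step 2: what the late symbols reveal.* For each $i$, a GPU other than $i$ outputs $Z$. Thus $(\Pi,X_{-i})$ determines $X_i$. By conditional independence, $\Pi$ alone determines $X_i$.

Given $X_{-i}$, the early symbols sent by $i$ determine all of $E$. Therefore
$$H(X_i\mid E)=H(X_i\mid E,X_{-i})\ge(s-e_i)^+.$$
Together these facts give
$$\sum_{r\text{ late}}H(M_r\mid\Pi_{r-1},Z)=H(X\mid E,Z)\ge H(X\mid E)-s\ge\sum_i(s-e_i)^+-s.\tag{3}$$

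*Step 3: what the receivers learn.* Let $V_r$ consist of $X_{v_r}$ and the symbols of $\Pi_{r-1}$ addressed to $v_r$. For a GPU outside $A_j$, its input and the early symbols it receives are functions of $X_{-\sigma}$, which is independent of $Z$. That GPU finally knows $Z$. The chain rule, applied at each such GPU, gives
$$\sum_{r\text{ late}}I(M_r;Z\mid V_r)\ge(n-2^j)s.\tag{4}$$

*Step 4: adding the two volumes.* Since $V_r$ is a function of $(X_{v_r},\Pi_{r-1})$,
$$\begin{aligned}1\ge H(M_r\mid V_r)&=I(M_r;Z\mid V_r)+H(M_r\mid V_r,Z)\\&\ge I(M_r;Z\mid V_r)+H(M_r\mid X_{v_r},\Pi_{r-1},Z)\\&=I(M_r;Z\mid V_r)+H(M_r\mid\Pi_{r-1},Z)-I(X_{v_r};M_r\mid\Pi_{r-1},Z).\end{aligned}$$
Sum over the late symbols and apply (2), (3) and (4). ∎

**Proof of the lower bound in Theorem 1.** Each symbol occupies its sender's port for time $\beta$ from its timestamp. Hence $N\beta\le n(T-\tau)$. The early symbols of GPU $i$ lie in $[-w_i+\alpha,\tau+\beta)$, so $e_i\beta\le\tau+w_i\le L+w_i$. Lemma 5 now gives
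$$T\ge\Phi-(L-j\alpha)-(2^j+2)S/n.$$
Take $j=\max\{0,\lfloor\log(n\alpha/\Lambda)\rfloor\}$. Then $L-j\alpha\le\alpha\log(2\Lambda/\alpha)$ and $2^jS/n\le\alpha+S/n$, which proves the bound. The two error terms in that bound are $O(\varepsilon\Lambda)$, and $\Lambda\le\Phi$, so the last claim of the theorem follows. ∎

## C Proof for a Single Straggler

This appendix uses its own teams and chunks. We begin with the seeding schedule.

**Lemma 6.** *Suppose that node 1 of $m$ nodes holds a block of $b$ symbols at time $0$. Let $B=b\beta$ and $P\ge37(B+2\alpha)$. There is a forwarding schedule with the following properties.*

1. *Every other node receives each symbol exactly once, in at most three messages. Node 1 receives nothing.*
2. *Each node sends or receives at most seven messages in total, and their time intervals are pairwise disjoint modulo $P$.*
3. *The schedule ends by time $O(B+\alpha\log(2m))$.*

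*Proof.* Let $h$ be the largest integer with $2^{h+1}-1\le m$. Choose disjoint layers $0,\dots,h$, where layer $\ell$ has $2^\ell$ nodes and layer 0 is node 1. Halve the block repeatedly, so that a part of depth $e$ has at most $\lceil b/2^e\rceil$ symbols.

Put $e(\ell)=\min\{\ell,h-\ell\}$. Assign each node of layer $\ell$ one part of depth $e(\ell)$, giving each part to $2^{\ell-e(\ell)}$ nodes. For $\ell<h$, stage $\ell$ supplies layer $\ell+1$ from layer $\ell$.

- If $e$ increases, each sender passes its two halves to two nodes.
- If $e$ is unchanged, each sender passes its part to two nodes.
- If $e$ decreases, each sender passes its part to four nodes, and each receiver gets two sibling parts.

In each case the numbers of senders and receivers of a part match. The nodes of layer $h$ then hold the whole block, and fewer than $3\cdot2^h$ nodes lie outside that layer. In stage $h$, each of them gets its missing symbols in one message from layer $h$, with at most three messages per sender. Empty messages are omitted. This proves property 1 and the count in property 2.

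It remains to choose start times. A message of stage $\ell$ lasts at most $d_\ell=2\alpha+B2^{-e(\ell)}$. Note that $d_{\ell-1}\le2d_\ell$ and $d_\ell\le d_h$.

Place the messages one at a time, in order of stage. When a message of stage $\ell$ is placed, at most 12 messages have already been placed at its endpoints. Each lasts at most $2d_\ell$, because for $\ell<h$ it belongs to stage $\ell-1$ or $\ell$. Each therefore excludes an arc of start times of length at most $3d_\ell$ modulo $P$.

Since $37d_\ell\le P$, an admissible start exists within $37d_\ell$ after the end of the previous stage. The schedule ends by time $38\sum_\ell d_\ell\le38\big(2\alpha(h+1)+4B\big)$. ∎

Let $g=\min\{40,n-1\}$. Divide the non-stragglers into $m=\lfloor(n-1)/g\rfloor$ teams with members $0,\dots,g-1$, and a *tail* of fewer than $g$ GPUs. Team 1 is the *root*. Pad the buffer and cut it into $q=\lceil\sqrt{S/\alpha}\rceil$ chunks, each with $g$ blocks of $b=\lceil s/(qg)\rceil$ symbols. Set
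$$B=b\beta,\qquad P=g(B+\alpha)+40\alpha.$$
If $m\ge2$, then $g=40$ and Lemma 6 applies. If $m=1$, no seeding is needed.

**Lemma 7.** *Suppose that at time $0$, root member $i$ holds block $i$ of every chunk of $\sum_{v\ne\sigma}X_v$. Then AllReduce can be completed in time $T_0=S+O(L+\sqrt{\alpha S})$.*

*Proof.* Period $t$ is the interval $[(t-1)P,tP)$. Let $\lambda$ be the least integer such that the seeding schedule takes time at most $\lambda P$. Chunk $c$ passes through four stages.

1. In period $c$, the straggler sends its block $i$ to root member $i$, which adds it and obtains that block of $Z$.
2. From time $cP$, the $i$-th members of all teams seed block $i$ by Lemma 6. All $g$ indices use the same schedule on the teams. By property 2, the schedules of different chunks never meet at a team.
3. In period $c+\lambda+1$, each team member receives the other $g-1$ blocks. The first tail GPU, or $\sigma$ if the tail is empty, receives all $g$ blocks.
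4. The tail forms a chain ending at $\sigma$. Each tail GPU forwards the chunk in one message, in the period after receiving it.

We must fit stages 1 and 3 around the seeding messages. In every period, reserve the intervals of the seeding schedule modulo $P$. At each moment, define the *supplier* of a team $u$ as follows.

- In an interval reserved for $u\to v$, the supplier is $v$.
- In an interval reserved for $v\to u$, there is no supplier.
- At all other times, the supplier is $u$ itself.

Whenever $u$ has a supplier, seeding uses neither $u$'s input ports nor the supplier's output ports. No team supplies two teams at once. In period $c+\lambda+1$, member $i$ of every possible supplier holds block $i$ of chunk $c$.

A non-root team needs $g-1$ *shifts* per period. In shift $r\in\{1,\dots,g-1\}$, member $i$ of its supplier sends block $i$ to the team's member $i+r\bmod g$.

The root needs $g$ shifts, with indices modulo $g+1$. As a sender, index $g$ denotes $\sigma$, which sends its stage 1 block. As a receiver, index $g$ denotes the first tail GPU, or $\sigma$ if the tail is empty. These shifts cover every ordered pair of distinct indices once, so they carry out stages 1 and 3 for the root.

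The reservations of a team cut a period into at most 15 stretches, on each of which the supplier is fixed or absent. Run the shifts back to back in the stretches that have a supplier. When a shift does not fit, send as many symbols as do fit and resume in the next such stretch. This wastes at most $\alpha+\beta\le2\alpha$ per stretch.

By property 1, a non-root team lacks a supplier for at most $B+3\alpha$ per period. Its shifts fit, because
$$(g-1)(B+\alpha)+(B+3\alpha)+30\alpha\le P.$$
The root always has a supplier and needs at most $g(B+\alpha)+30\alpha\le P$.

Everything ends by time $(q+\lambda+g)P$. Here $qP=S+O(q\alpha)$, $\lambda P=O(P+L)$, and both $P$ and $q\alpha$ are $O(\sqrt{\alpha S}+\alpha)$. This gives the claimed $T_0$. ∎

**Lemma 8.** *Every algorithm finishes no earlier than $S+\sqrt{\alpha S}$.*

*Proof.* Set all inputs except $X_\sigma$ to zero, and write the finishing time as $T=S+x$. The straggler must send at least $s$ symbols during $[0,T]$. It therefore sends at most $x/\alpha$ messages.

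Consider one of them, occupying $[t,t')$. Since $n\ge3$, there is a GPU $v$ that is neither its sender nor its receiver. All messages to $v$ that start before $t'$ are determined by the messages that $\sigma$ completed by time $t$. Those contain at most $t/\beta$ symbols. The remaining messages to $v$ contain at most $(T-t')/\beta$ symbols.

GPU $v$ recovers $X_\sigma$, so $S\le t+T-t'$, which means $t'-t\le x$. The straggler thus sends at most $x/\alpha$ messages of duration at most $x$ each. Hence $S\le x^2/\alpha$. ∎

**Proof of Theorem 2.** Lemmas 4 and 8 give the lower bound.

For the upper bound, we establish the precondition of Lemma 7 by reversing its schedule. Delete all messages to or from $\sigma$. The remaining messages deliver each symbol from its root member to every other non-straggler exactly once. Each symbol therefore travels along a spanning tree of the non-stragglers.

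Now reverse time and the direction of every message. For each position in the buffer, a GPU sends its parent the sum of its own entry and the values received from its children. The reversed schedule respects the ports, and each GPU hears from its children before it sends. It establishes the precondition in time at most $T_0$.

Start the reversed schedule at time $-w$, when $n-1$ GPUs have arrived and the straggler is known. Start the forward schedule at time $(T_0-w)^+$. The finishing time is at most
$$T_0+(T_0-w)^+\le S+(S-w)^++O\big(L+\sqrt{\alpha S}\big).\qquad∎$$

## D Proof for Round-Based Algorithms

**Proof of Theorem 3.** Set all inputs except $X_\sigma$ to zero. Rounds that start before time $0$ then carry only constants. Number the other rounds $1,\dots,R$, and let $b_t$ be the largest message size in round $t$. The finishing time is at least $R\alpha+\beta\sum_tb_t$.

Put $\ell=\lceil\log n\rceil-1\ge1$. Partition the rounds into $r+1=\lceil R/\ell\rceil$ windows of at most $\ell$ consecutive rounds. Within a window $W$, chains of messages from $\sigma$ reach at most $2^\ell<n$ GPUs, counting $\sigma$. Let $v$ be a GPU that they miss.

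The state of $v$ at the end of $W$ is determined by the messages that $\sigma$ sent before $W$. Together with the messages that $v$ receives after $W$, these determine $X_\sigma$. Hence
$$\sum_{t\notin W}b_t\ge s.$$
This forces $r\ge1$. Summing over all windows gives $r\sum_tb_t\ge(r+1)s$. Since $R>r\ell$ and $\ell\alpha\ge L-\alpha$, the finishing time is at least $r(L-\alpha)+S+S/r$. ∎
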